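# The balanced permutation test for mean vectors in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two sample permutation test is exact for identical populations, but it is routinely applied to high dimensional samples whose covariances differ. We study it for two samples of $n$ independent observations each, when the statistic is an arbitrary fixed function of the difference of the sample means. Randomly pairing the observations reduces it to a sign-flip test. From this reduction we prove that the size exceeds the nominal level by at most $4/\sqrt n$ whenever differences between observations of the two samples are symmetric about zero. No condition is placed on the dimension, the covariances or the moments. If the observations are themselves symmetric about a common centre, the excess is $O(\log n/n)$. Both orders are attained. Conversely, for two distinct populations with iid light-tailed coordinates, dropping either the equal sample sizes or the symmetry of differences lets some statistic reject with probability tending to one as the dimension grows, at every attainable level. For balanced normal samples whose covariance matrices have a nonsingular sum, and for any norm, the permutation p-value is within $O(n^{-1/2})$ in mean of the p-value that uses the true covariances, uniformly over dimensions and alternatives.

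*Keywords:* Permutation test, Randomization test, High dimension, Behrens–Fisher problem, Finite sample robustness

## 1. Introduction

Consider two independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ of $p$-dimensional observations, centred at $\mu_1$ and $\mu_2$, and the hypothesis

$$H_0:\mu_1=\mu_2\quad\text{versus}\quad H_1:\mu_1\ne\mu_2. \tag{1}$$

When $p$ is large, many tests of (1) rest on a function $g(\bar X-\bar Y)$ of the difference of the sample means. The Euclidean norm underlies the tests of Bai and Saranadasa (1996) and Chen and Qin (2010), and maxima are used in multiple testing (Westfall and Young, 1993). The null distribution of such a statistic depends on both unknown populations, and it is commonly replaced by the permutation distribution. This gives an exact test when the populations are identical, which is much more than (1) asserts.

For $p=1$, Romano (1990) showed that the permutation test of means is asymptotically valid if the variances agree or the sample sizes are asymptotically equal. Studentization or prepivoting removes this restriction in fixed dimension; see Janssen (1997), Chung and Romano (2013, 2016) and Fogarty (2021). Kashlak (2022) studied randomization under asymptotic invariance. For multivariate data, the protection given by equal sample sizes was noted by Pollard and van der Laan (2004) and Huang et al. (2006), and observed in simulations by Anderson and Walsh (2013). In finite samples, Hagemann (2019) treated univariate normal observations with unequal variances. He bounded the size at the most extreme critical value and computed adjusted levels numerically.

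In high dimension, unequal covariances have mostly been handled by changing the calibration. Wang and Xu (2022) flip the signs of within-sample differences, and P. Wang (2026a) uses Gaussian residual contrasts. One can also pair the two samples, a device that goes back at least to Scheffé (1943), and flip the signs of the paired differences (Canay et al., 2017; P. Wang, 2026b). That test is exact when the differences are symmetric, but it depends on the pairing.

Our starting point is Wang and Xu (2019), who analysed the one sample sign-flip test in high dimension. They closed with two problems: robustness in finite samples, and the two sample permutation test, which their method did not reach. We show that in a balanced design the permutation test can be reduced to a sign-flip test, and we use the reduction to obtain finite sample robustness. For independent observations, $m=n$ and any fixed $g$, the results are as follows.

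- If every $X_i-Y_j$ is symmetric about zero, the size is at most $\alpha+4/\sqrt n$ in every dimension (Theorem 3).
- If all observations are symmetric about one point, the size is at most $\alpha+C\log n/n$ (Theorem 2). Neither rate can be improved (Theorem 6).
- For nondegenerate normal samples and any norm $g$, the p-value approximates the one computed from the true covariances, uniformly over dimensions and alternatives (Theorem 5).

Theorem 4 is a converse for populations with iid light-tailed coordinates. It identifies the dimension-free form of Romano's condition: what he required of the second cumulant must hold for every cumulant.

Section 2 describes the test and the reduction. Section 3 treats level and power, and Section 4 treats the worst cases. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Permutation Test

Except in Theorem 4, we take $m=n$. The $2n$ observations are independent, but need not be identically distributed within a sample. The function $g:\mathbb R^p\to\mathbb R$ is Borel measurable and does not depend on the data. The letters $c,C$ denote positive absolute constants.

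Write $(W_1,\dots,W_{2n})=(X_1,\dots,X_n,Y_1,\dots,Y_n)$. A labelling is a vector $w\in\{\pm1\}^{2n}$ with $\sum_iw_i=0$. There are $M=\binom{2n}{n}$ labellings, and the observed one is $w^0=(1,\dots,1,-1,\dots,-1)$. Put $D(w)=n^{-1}\sum_iw_iW_i$ and $T=g(D(w^0))=g(\bar X-\bar Y)$. With $V$ uniform on $[0,1]$ and independent of the data, define

$$U=\frac1M\sum_w\Big(\mathbf 1\{g(D(w))>T\}+V\,\mathbf 1\{g(D(w))=T\}\Big). \tag{2}$$

The ordinary p-value $\hat p$ is (2) with $V=1$, and the test rejects when $\hat p\le\alpha$. Since $\hat p\ge U$, an upper bound for $\Pr(U\le\alpha)$ also bounds $\Pr(\hat p\le\alpha)$.

Let $S_1,S_2$ be the sample covariance matrices. For $m=n$, the unstandardized statistics of Bai and Saranadasa and of Chen and Qin both equal $\|\bar X-\bar Y\|^2-\operatorname{tr}(S_1+S_2)/n$. The total sum of squares $(n-1)\operatorname{tr}(S_1+S_2)+n\|\bar X-\bar Y\|^2/2$ does not depend on the labelling. Hence the permutation tests based on these statistics are the case $g=\|\cdot\|$.

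For a permutation $\sigma$ of $\{1,\dots,n\}$, let $Z_i^\sigma=X_i-Y_{\sigma(i)}$. Let $U_\sigma$ and $\hat p_\sigma$ be the p-values computed from the artificial samples $(Z_1^\sigma,\dots,Z_n^\sigma)$ and $(0,\dots,0)$, with the same $g$ and $V$. Explicitly,

$$\hat p_\sigma=\sum_{\epsilon\in\{\pm1\}^n}\nu(\epsilon)\,\mathbf 1\Big\{g\Big(\frac1n\sum_{i=1}^n\epsilon_iZ_i^\sigma\Big)\ge T\Big\},$$

where $\nu(\epsilon)=\binom nk/M$ if $\epsilon$ has $k$ negative entries. This is a sign-flip p-value with slightly nonuniform signs: $\nu$ is the law of the first $n$ entries of a uniform labelling.

**Theorem 1.** *Let $n\ge5$. Fix any data, any $g$ and any value of $V\in[0,1]$. If $\sigma$ is uniformly distributed, then*

$$\mathrm E_\sigma U_\sigma=U,\qquad \mathrm E_\sigma(U_\sigma-U)^2\le\frac{U(1-U)}{n-1}.$$

Thus a single random pairing reproduces the permutation p-value as well as $n-1$ Monte Carlo draws are guaranteed to. The theorem involves no model, so it also applies under alternatives.

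## 3. Level and power

Call a random vector $\xi$ symmetric if $\xi$ and $-\xi$ have the same law. We first consider the condition

$$\text{for some }\mu\in\mathbb R^p,\text{ every }X_i-\mu\text{ and every }Y_j-\mu\text{ is symmetric.} \tag{3}$$

It includes normal and elliptical observations with a common centre and arbitrary scatter matrices. The data need not be exchangeable.

**Theorem 2.** *Under (3), for all $n\ge2$, $p$ and $g$,*

$$\sup_{0\le\alpha\le1}|\Pr(U\le\alpha)-\alpha|\le\min\Big(n^{-2/3},\ \frac{C\log n}{n}\Big).$$

*Moreover, if $0<\alpha<1$ and $\eta=n^{-1}\log(e/\alpha)\log(en/\alpha)\le c$, then $|\Pr(U\le\alpha)-\alpha|\le C\alpha\eta$.*

Our main result needs only the weaker condition

$$X_i-Y_j\text{ is symmetric for all }i,j. \tag{4}$$

This holds under (3), and it holds for identical populations of any shape. It also holds if $W_i=R_i+\xi_i$, where all terms are independent, the $R_i$ are iid with an arbitrary law, and the $\xi_i$ have arbitrary symmetric laws. An example is a skewed population measured with different error covariances in the two groups. Such data are in general neither exchangeable nor symmetric.

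**Theorem 3.** *Under (4), for all $n$, $p$ and $g$,*

$$\sup_{0\le\alpha\le1}|\Pr(U\le\alpha)-\alpha|\le\frac4{\sqrt n}.$$

*In particular, $\Pr(\hat p\le\alpha)\le\alpha+4/\sqrt n$.*

**Remark 1.** The uniform upper bounds also hold for the usual Monte Carlo test, which ranks $T$ among $B$ random relabellings. Given the data, that test rejects with probability $\psi(\hat p)$, where $\psi$ is nonincreasing and $\int_0^1\psi\le\alpha$. Its size is therefore at most $\mathrm E\psi(U)\le\alpha+\sup_t|\Pr(U\le t)-t|$.

Theorem 3 gives strong familywise error control for the unstudentized maximum procedure, however many coordinates are tested.

**Corollary 1.** *Suppose that $X_i-Y_j-\theta$ is symmetric for all $i,j$, and fix weights $a_1,\dots,a_p>0$. Declare $\theta_l\ne0$ if at most a fraction $\alpha$ of the labellings satisfy $\max_ka_k|D_k(w)|\ge a_l|D_l(w^0)|$. The probability of any false declaration is at most $\alpha+4/\sqrt n$.*

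We next ask whether balance and (4) are needed. For general $n,m$, let $\hat p$ be the fraction of the $\binom{n+m}n$ labellings whose value of $g(\bar X-\bar Y)$ is at least the observed one. Write $\kappa_r$ for the $r$th cumulant.

**Theorem 4.** *Let $P,Q$ be laws on $\mathbb R$ whose moment generating functions are finite near zero. Let the coordinates of the $X_i$ be iid from $P$, and those of the $Y_j$ iid from $Q$. Fix $n,m$ and put*

$$\gamma_r=\{\kappa_r(P)-\kappa_r(Q)\}\{n^{-r}-(-m)^{-r}\},\qquad r\ge1.$$

*All $\gamma_r$ vanish if and only if either $P=Q$, or $n=m$ and (4) holds. Otherwise, let $r$ be the first index with $\gamma_r\ne0$, and take $g(d)=\operatorname{sign}(\gamma_r)\sum_{l=1}^pd_l^r$. Then, as $p\to\infty$,*

$$\Pr\Big\{\hat p=1\Big/\binom{n+m}{n}\Big\}\to1.$$

If all $\gamma_r$ vanish, every statistic is protected, by exchangeability or by Theorem 3. If one does not, some statistic yields the smallest possible p-value. Romano's condition corresponds to $\gamma_1=\gamma_2=0$. In high dimension one extra observation can destroy validity. If the means agree, $P$ has the larger variance and $m=n+1$, then Theorem 4 applies to the squared Euclidean norm.

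We turn to power. Suppose that $X_i\sim N(\mu_1,\Sigma_1)$ and $Y_j\sim N(\mu_2,\Sigma_2)$, and put $\Sigma=\Sigma_1+\Sigma_2$. A statistician who knew $\Sigma$ would report

$$p_{\rm or}=\Pr\{g(G/\sqrt n)\ge T\mid T\},$$

where $G\sim N(0,\Sigma)$ is independent of the data. The following is a finite sample, dimension-free counterpart for normal data of the equivalence theorem of Hoeffding (1952).

**Theorem 5.** *In this normal model, let $\Sigma$ be nonsingular and let $g$ be a nonzero seminorm. For all $n,p,\mu_1,\mu_2$,*

$$\mathrm E|\hat p-p_{\rm or}|\le C/\sqrt n.$$

*Hence, for every $t>0$,*

$$\Pr(p_{\rm or}\le\alpha-t)-\frac C{t\sqrt n}\le\Pr(\hat p\le\alpha)\le\Pr(p_{\rm or}\le\alpha+t)+\frac C{t\sqrt n}.$$

**Remark 2.** The proof also applies, with uniform signs in place of $\nu$, to the one sample sign-flip test for nondegenerate normal data. Wang and Xu (2019) found that a strong signal can inflate the randomization critical value by an unbounded factor. For such data the p-value nevertheless moves by only $O(n^{-1/2})$ in mean. This additive bound does not compare very small p-values.

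Finally, Theorem 1 transfers one sample limit theory to the permutation test without any symmetry. Suppose each sample is iid with finite second moments, and let $Z_i=X_i-Y_i$ have mean $\theta$ and covariance $\Sigma\neq0$. Put

$$H(\epsilon)=\sum_{j<i}\epsilon_i\epsilon_jZ_i^TZ_j,\qquad H_1=H(1,\dots,1),\qquad s_n^2=\binom n2\operatorname{tr}\Sigma^2.$$

**Corollary 2.** *Let $g=\|\cdot\|$ and $n\to\infty$, with $p$ and the populations depending on $n$. Assume that:*

1. *$\theta^T\theta=o(\sqrt{\operatorname{tr}\Sigma^2})$;*
2. *$(H_1-\mathrm EH_1)/s_n$ converges in law to $N(0,1)$;*
3. *for uniform signs, the conditional law of $H(\epsilon)/s_n$ converges weakly to $N(0,1)$ in probability.*

*Then, for fixed $0<\alpha<1$ and with $\Phi$ the standard normal distribution function,*

$$\Pr(\hat p\le\alpha)=\Phi\Big(-\Phi^{-1}(1-\alpha)+\frac{\sqrt{n(n-1)}\,\theta^T\theta}{\sqrt{2\operatorname{tr}\Sigma^2}}\Big)+o(1).$$

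Given assumption 1, assumptions 2 and 3 follow from Theorems 1 and 3 and Lemma 5 of Wang and Xu (2019) when the $Z_i$ follow their factor model, $\lambda_{\max}(\Sigma)=o(\sqrt{\operatorname{tr}\Sigma^2})$ and $\theta^T\Sigma\theta=o(n^{-1}\operatorname{tr}\Sigma^2)$. Their power formula therefore holds for the balanced permutation test with unequal covariances.

## 4. Worst Cases

The difference between the rates in Theorems 2 and 3 is real.

**Theorem 6.** *Fix $0<\alpha<1$. There is $c_\alpha>0$ such that each statement below holds for all large $n$, for suitable levels $\alpha_n\to\alpha$, statistics $g_n$, and populations from which the two samples are drawn iid.*

*(a) Condition (3) holds, $p=1$, and $\Pr(\hat p\le\alpha_n)\ge\alpha_n+c_\alpha\log n/n$.*

*(b) Condition (4) holds, $p=n+2$, and $\Pr(\hat p\le\alpha_n)\ge\alpha_n+c_\alpha/\sqrt n$.*

So the largest excess of size over level, taken over levels, dimensions, statistics and distributions, has exact order $\log n/n$ under (3) and $n^{-1/2}$ under (4). The statistics in these examples are constructed for the purpose and are not norms.

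## 5. Concluding Remarks

With equal sample sizes, the permutation test based on the mean difference inherits the validity of the paired sign-flip test, up to an error that depends on $n$ alone. The level bounds use no normal approximation, which is why neither the dimension nor the moments enter.

The results have three limitations. They do not cover statistics that use estimated variances, such as coordinatewise $t$ statistics, unless these are equivalent under permutation to a function of the mean difference. The constants are not optimized, and the bounds are numerically weak for small $n$. Finally, Theorem 4 concerns only functions of the mean difference, so it does not rule out other permutation tests for unbalanced designs.

## 6. Appendix

*A variance bound for random pairings.* Theorem 1 rests on the following proposition. For $k=1$ it follows from the classical variance formula for linear permutation statistics (Hoeffding, 1951). Deriving mixing from the smallest dimension of a representation is the idea behind quasirandom groups (Gowers, 2008).

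**Proposition 1.** *Let $n\ge5$ and $0\le k\le n$. Let $f(A,B)$ be a real function of two $k$-subsets of $\{1,\dots,n\}$, with mean $\bar f$ and variance $v_f$ when $A,B$ are independent and uniform. For uniform $\sigma$,*

$$L(\sigma)=\binom nk^{-1}\sum_{|A|=k}f(A,\sigma A)$$

*has mean $\bar f$ and variance at most $v_f/(n-1)$.*

*Proof.* Each $\sigma A$ is uniform, which gives the mean. We may then assume $\bar f=0$. Let $F$ be the matrix $(f(A,B))$, and let $R(\sigma)$ be the permutation matrix sending $e_A$ to $e_{\sigma A}$. Then $\binom nkL(\sigma)=\operatorname{tr}\{FR(\sigma)\}$.

We use the standard decomposition of this representation (Diaconis, 1988). It is an orthogonal sum of pairwise inequivalent, absolutely irreducible real representations $R_j$, $0\le j\le\min(k,n-k)$. The representation $R_0$ acts on the constants. For $j\ge1$ the dimension is $d_j=\binom nj-\binom n{j-1}$, which is at least $n-1$ when $n\ge5$.

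Let $F_j$ be the diagonal blocks of $F$ in an adapted orthonormal basis. Then $F_0=0$ and $\operatorname{tr}\{FR(\sigma)\}=\sum_{j\ge1}\operatorname{tr}\{F_jR_j(\sigma)\}$. By Schur orthogonality, the entries of all the $R_j(\sigma)$ are mutually orthogonal in $L^2$, and those of $R_j$ have second moment $1/d_j$. Hence

$$\mathrm E\big[\operatorname{tr}\{FR(\sigma)\}\big]^2=\sum_{j\ge1}\frac{\|F_j\|_F^2}{d_j}\le\frac{\|F\|_F^2}{n-1}=\binom nk^2\frac{v_f}{n-1}.\qquad\square$$

For a function $f$ on a discrete cube or on Gaussian space, $f^{(s)}$ denotes its Walsh or Hermite component of degree $s$. In both settings we use the hypercontractive inequality (O'Donnell, 2014, Chapters 9–11):

$$\sum_s\rho^s\|f^{(s)}\|_2^2\le\|f\|_{1+\rho}^2,\qquad0\le\rho\le1. \tag{5}$$

Products of sign vectors are coordinatewise.

**Lemma 1.** *For a uniform labelling $w$, let $\lambda_s=\mathrm E(w_1\cdots w_s)$. Then $\lambda_s=0$ for odd $s$, and*

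$$\lambda_{2j}=(-1)^j\prod_{i=1}^j\frac{2i-1}{2n-2i+1}.$$

*Also $|\lambda_{2n-s}|=|\lambda_s|$, and $|\lambda_s|\le1/(2n-1)$ for $0<s<2n$. Along even $s$ with $2\le s\le n$, $|\lambda_s|$ decreases and is at most $(s/n)^{s/2}$.*

*Proof.* For every labelling, $\prod_i(1+w_iz)=(1-z^2)^n$. Taking expectations and comparing coefficients gives $\lambda_s=0$ for odd $s$ and $\lambda_{2j}=(-1)^j\binom nj/\binom{2n}{2j}$. This is the stated product, and its modulus is unchanged by $j\mapsto n-j$. For $2j\le n$, each factor is less than $2j/n\le1$. $\square$

Let $\Omega$ be either of the two subsets of $\{\pm1\}^{2n}$ on which $\prod_ix_i$ is constant, with the uniform probability. Since $\prod_iw_i^0w_i=1$, the operator

$$K\phi(x)=\mathrm E_w\,\phi(xw^0w)$$

acts on functions on $\Omega$.

**Lemma 2.** *Let $\phi:\Omega\to[0,1]$ have mean $u>0$.*

*(a) $K\phi$ has mean $u$ and variance at most $1/\{4(2n-1)^2\}$.*

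*(b) Suppose $\ell\ge L\ge\max\{1,\log(1/u)\}$ and $\tau=e^4L\ell/n\le1/2$. Then each of the events $\{K\phi>u(1+12\tau)\}$ and $\{K\phi<u(1-12\tau)\}$ has probability less than $e^{-\ell}$.*

*Proof.* Extend functions on $\Omega$ by zero to the whole cube. The Walsh coefficients of such a function at a set $S$ and at its complement have the same modulus. The operator $K$ multiplies the coefficient at $S$ by $\lambda_{|S|}\prod_{i\in S}w_i^0$. This multiplier is $1$ for the empty and the full set, which together represent the constants on $\Omega$. Part (a) follows from Lemma 1 and $\operatorname{Var}_\Omega\phi\le1/4$.

For (b), let $\chi$ be the indicator of a subset of $\Omega$ of probability $\delta\ge e^{-\ell}$. By Parseval's identity and the symmetry $s\mapsto2n-s$,

$$|\mathrm E_\Omega\{\chi(K\phi-u)\}|\le4\sum_{2\le s\le n,\ s\text{ even}}|\lambda_s|\,\|\phi^{(s)}\|_2\|\chi^{(s)}\|_2, \tag{6}$$

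where the norms are taken on the whole cube. By (5), $\rho^s\|\phi^{(s)}\|_2^2\le u^{2/(1+\rho)}\le u^2e^{2\rho L}$. The choice $\rho=\min(1,s/L)$ gives the familiar level inequality

$$\|\phi^{(s)}\|_2\le u\{e^2\max(1,L/s)\}^{s/2}\le u(e^2L)^{s/2}.$$

In the same way, $\|\chi^{(s)}\|_2\le\delta(e^2\ell/s)^{s/2}$ for $s\le\ell$. By Lemma 1, a summand with $s\le\ell$ is at most $u\delta\tau^{s/2}$. These summands total at most $2\tau u\delta$.

Let $s_0$ be the least even integer exceeding $\ell$, so that $s_0\le3\ell\le n$. By monotonicity and the Cauchy–Schwarz inequality, the remaining summands total at most

$$|\lambda_{s_0}|\sqrt{u\delta}\le(3\ell/n)^{s_0/2}e^{\ell}u\delta\le(3e^2\ell/n)^{s_0/2}u\delta\le\tau u\delta.$$

Thus the left side of (6) is at most $12\tau u\delta$. If either event in (b) had probability at least $e^{-\ell}$, its indicator would violate this bound. $\square$

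**Lemma 3.** *Let $U,R$ take values in $[0,1]$, with $\mathrm E\{(R-U)^2\mid U\}\le v$ for some $v>0$. Suppose that $\sup_{0\le t\le1}|\Pr(R\le t)-t|\le\varepsilon$. Then*

$$\Delta:=\sup_{0\le t\le1}|\Pr(U\le t)-t|\le5\sqrt v+2\varepsilon.$$

*Proof.* For $h>0$, put $k(y)=v(h+t-y)^{-2}\mathbf 1\{y\le t\}$. The conditional Chebyshev inequality gives

$$\Pr(U\le t)\le\Pr(R\le t+h)+\mathrm Ek(U)\le t+h+\varepsilon+\mathrm Ek(U).$$

Every interval $I$ satisfies $\Pr(U\in I)\le|I|+2\Delta$. The upper level sets of $k$ are intervals, its integral is $v/h$, and its maximum is $v/h^2$. Integrating over the levels gives $\mathrm Ek(U)\le v/h+2\Delta v/h^2$.

The same argument compares $\Pr(U>t)$ with $\Pr(R>t-h)$. Hence

$$\Delta\le h+\varepsilon+v/h+2\Delta v/h^2.$$

Take $h=2\sqrt v$ and solve for $\Delta$. $\square$

**Proof of Theorem 1.** Identify $w$ with the sets $A=\{i\le n:w_i=-1\}$ and $B=\{j\le n:w_{n+j}=1\}$, which have equal size. Let $f(A,B)\in[0,1]$ be the summand in (2). We have

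$$nD(w)=\sum_iX_i-\sum_jY_j-2\Big(\sum_{i\in A}X_i-\sum_{j\in B}Y_j\Big).$$

So the artificial samples have, at $(A,B)$, the mean difference that the original samples have at $(A,\sigma A)$. Therefore $U_\sigma=\sum_k\pi_kL_k(\sigma)$, where $\pi_k=\binom nk^2/M$ and $L_k$ is the average in Proposition 1 over sets of size $k$.

The $\pi_k$ sum to one, and the proposition gives $\mathrm E_\sigma U_\sigma=U$. By convexity and the law of total variance,

$$\operatorname{Var}_\sigma U_\sigma\le\sum_k\pi_k\operatorname{Var}_\sigma L_k\le\frac{\sum_k\pi_k\operatorname{Var}_w(f\mid|A|=k)}{n-1}\le\frac{\operatorname{Var}_wf}{n-1}\le\frac{U(1-U)}{n-1}.\qquad\square$$

**Proof of Theorem 2.** Since $D(w)$ is unchanged by a common shift, assume $\mu=0$. Let $x$ be uniform on $\{\pm1\}^{2n}$ and independent of the data and of $V$. We may replace $(W_i)$ by $(x_iw_i^0W_i)$, which has the same law.

Condition on the original $W_i$ and on $\prod_ix_i$, so that $x$ is uniform on a set $\Omega$. With $h(x)=g(n^{-1}\sum_ix_iW_i)$, the observed statistic is $h(x)$ and the relabelled one is $h(xw^0w)$. Define

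$$U_0(x,V)=\Pr\nolimits_\Omega\{y:h(y)>h(x)\}+V\Pr\nolimits_\Omega\{y:h(y)=h(x)\}.$$

This randomized probability transform is uniform on $[0,1]$. The functions $\phi_u(y)=\Pr_V\{U_0(y,V)\le u\}$ increase with $u$ and have mean $u$.

At $u=U_0(x,V)$, the value $\phi_u(y)$ is $1$, $V$ or $0$ according as $h(y)$ is greater than, equal to or less than $h(x)$. Hence $U=(K\phi_{U_0})(x)$. By monotonicity, for every fixed $u\in[0,1]$,

$$u-\Pr(K\phi_u>\alpha)\le\Pr(U\le\alpha)\le u+\Pr(K\phi_u\le\alpha). \tag{7}$$

Whenever a value of $u$ chosen below is outside $(0,1]$, the corresponding bound is trivial.

Take $u=\alpha\pm t$ with $t=n^{-2/3}/2$. Lemma 2(a) and Chebyshev's inequality bound the error by

$$t+\frac1{4(2n-1)^2t^2}=n^{-2/3}\Big\{\frac12+\frac{n^2}{(2n-1)^2}\Big\}\le n^{-2/3}.$$

Next take $L=\log(e/\alpha)$ and $\ell=\log(en/\alpha)$, and suppose $\tau=e^4\eta\le1/48$. Put $u_+=\alpha(1+24\tau)$ and $u_-=\alpha(1-12\tau)$. Then

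$$\log(1/u_\pm)\le L,\qquad u_+(1-12\tau)>\alpha,\qquad u_-(1+12\tau)\le\alpha.$$

By (7) and Lemma 2(b), the error is at most $24\alpha\tau+e^{-\ell}\le C\alpha\eta$.

For large $n$ this applies to every $\alpha\ge1/n$, and $\alpha\eta\le C\log n/n$. Levels below $1/n$ are handled by monotonicity, and bounded $n$ by enlarging $C$. All bounds are uniform in the conditioning variables, so they hold unconditionally. $\square$

**Proof of Theorem 3.** The claim is trivial for $n\le16$, so let $n\ge17$. For each fixed $\sigma$, the vectors $Z_1^\sigma,\dots,Z_n^\sigma$ are independent and symmetric. The artificial samples therefore satisfy (3). By Theorem 2, the distribution function of $U_\sigma$ is within $n^{-2/3}$ of the uniform one. This remains true when $\sigma$ is uniform and independent of everything else.

By Theorem 1, Lemma 3 applies with $R=U_\sigma$ and $v=1/\{4(n-1)\}$. It gives the bound

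$$\frac5{2\sqrt{n-1}}+2n^{-2/3}\le\frac1{\sqrt n}\Big(\frac52\sqrt{\frac{17}{16}}+2\cdot17^{-1/6}\Big)<\frac4{\sqrt n}.\qquad\square$$

**Proof of Corollary 1.** The coordinates in $I=\{l:\theta_l=0\}$ satisfy (4). A false declaration implies that the permutation p-value of $g(d)=\max_{l\in I}a_l|d_l|$ is at most $\alpha$. Apply Theorem 3 to these coordinates. $\square$

**Proof of Theorem 4.** The factor $n^{-r}-(-m)^{-r}$ vanishes exactly when $n=m$ and $r$ is even. The laws involved are determined by their cumulants. So if $n\ne m$, all $\gamma_r$ vanish exactly when $P=Q$. If $n=m$, they all vanish exactly when a coordinate of $X_1-Y_1$ has no nonzero odd cumulant, which is (4).

A labelling that exchanges $k$ observations of each sample changes $k$ weights from $1/n$ to $-1/m$, and $k$ weights from $-1/m$ to $1/n$. This changes the $j$th cumulant of each coordinate of the mean difference by $-k\gamma_j$. If $r$ is the first index with $\gamma_r\ne0$, the $r$th moment therefore changes by $-k\gamma_r$.

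By the law of large numbers over coordinates, the statistic divided by $p$ converges to $b-k|\gamma_r|$, for a constant $b$. There are finitely many labellings, and only the observed one has $k=0$. It is the strict maximizer with probability tending to one. $\square$

**Proof of Theorem 5.** We may assume $n\ge5$. By Theorem 1 with $V=1$, it suffices to bound $\mathrm E|\hat p_\sigma-p_{\rm or}|$ for fixed $\sigma$. The $Z_i=Z_i^\sigma$ are iid $N(\theta,\Sigma)$, with $\theta=\mu_1-\mu_2$. Put

$$b=\sqrt n\,\theta,\qquad\bar\epsilon=\frac1n\sum_i\epsilon_i,\qquad G_\epsilon=\frac1{\sqrt n}\sum_i\epsilon_i(Z_i-\theta),\qquad h_t(s)=\Pr\{g(G+sb)<t\}.$$

Let $\hat F(t)=\nu\{\epsilon:g(G_\epsilon+\bar\epsilon b)<t\}$ and $F(t)=\mathrm E\hat F(t)=\mathrm E_\nu h_t(\bar\epsilon)$. The level sets of $g$ are Lebesgue null, so $h_t(s)$ and $F(t)$ are continuous in $t$. With $T'=\sqrt n\,T$, we have $\hat p_\sigma=1-\hat F(T')$ and $p_{\rm or}=1-h_{T'}(0)$. Thus

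$$|\hat p_\sigma-p_{\rm or}|\le|h_{T'}(0)-F(T')|+\sup_t|\hat F(t)-F(t)|. \tag{8}$$

*The first term.* The function $h_t$ is even, and it is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). For $t>0$ and $|s|\le1$,

$$h_t(0)\ge h_t(s)\ge h_t(0)^{1-|s|}h_t(1)^{|s|}\ge h_t(0)-|s|\log\{1/h_t(1)\}.$$

Now $t\mapsto h_t(1)$ is the distribution function of $T'$, so $\mathrm E\log\{1/h_{T'}(1)\}=1$, whatever the signal. Lemma 1 gives $\mathrm E_\nu\bar\epsilon^2=1/(2n-1)$. The first term of (8) therefore has mean at most $(2n-1)^{-1/2}$.

*The second term.* Let $\epsilon,\epsilon'$ be independent with law $\nu$, and let $r=n^{-1}\sum_i\epsilon_i\epsilon_i'$. Since $\binom nk\le2^n/\sqrt n$ and $M\ge4^n/(2\sqrt n)$, the law $\nu$ is at most twice the uniform law. Hence

$$\mathrm E\bar\epsilon^4\le Cn^{-2},\qquad\mathrm Er^8\le Cn^{-4},\qquad\Pr(|r|>1/3)\le Cn^{-4}. \tag{9}$$

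For an interval $I$, put $f_s(z)=\mathbf 1\{g(z+sb)\in I\}$ and $q_s=\mathrm Ef_s(G)$. The mass that $F$ gives to $I$ is $q=\mathrm E_\nu q_{\bar\epsilon}$. The vectors $G_\epsilon,G_{\epsilon'}$ have cross-covariance $r\Sigma$, so the Hermite expansion gives

$$\operatorname{Var}\hat F(I)=\mathrm E\sum_{j\ge1}r^j\big\langle f_{\bar\epsilon}^{(j)},f_{\bar\epsilon'}^{(j)}\big\rangle.$$

By (5), $\sum_j3^{-j}\|f_s^{(j)}\|_2^2\le q_s^{3/2}$. Exchangeability gives $\mathrm E(r\mid\bar\epsilon,\bar\epsilon')=\bar\epsilon\bar\epsilon'$. By Hölder's inequality and (9), the term $j=1$ equals

$$\big\|\mathrm E_\nu\,\bar\epsilon f_{\bar\epsilon}^{(1)}\big\|_2^2\le3\big(\mathrm E_\nu|\bar\epsilon|\,q_{\bar\epsilon}^{3/4}\big)^2\le Cq^{3/2}/n.$$

The sum over $j\ge2$ is bounded in modulus by $9r^2(q_{\bar\epsilon}q_{\bar\epsilon'})^{3/4}$ when $|r|\le1/3$, and always by $(q_{\bar\epsilon}q_{\bar\epsilon'})^{1/2}$. By Hölder's inequality and (9), its mean is at most $Cq^{3/2}/n+Cq/n^2$. Thus $\operatorname{Var}\hat F(I)\le Cq^{3/2}/n$ whenever $q\ge1/n$.

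For $1\le j\le J=\lfloor\log_2n\rfloor$, take nested partitions of $[0,\infty)$ into $2^j$ intervals of $F$-mass $2^{-j}$. Bounding a maximum by the root of a sum of squares shows that, at level $j$,

$$\mathrm E\max_I|\hat F(I)-F(I)|\le C2^{-j/4}/\sqrt n.$$

An initial segment ending at a finite point of the finest partition is a disjoint union of at most one interval from each level. Monotonicity between partition points then gives

$$\mathrm E\sup_t|\hat F(t)-F(t)|\le2^{-J}+\frac C{\sqrt n}\sum_{j\ge1}2^{-j/4}\le\frac C{\sqrt n}.$$

This proves the first assertion. The second follows from Markov's inequality. $\square$

**Proof of Corollary 2.** Take $\sigma$ uniform, and write $Z_i$ for $Z_i^\sigma$; this does not change the law of $(Z_i)$. By Theorem 1, $\hat p=\nu\{\epsilon:H(\epsilon)\ge H_1\}+o_P(1)$.

Couple $\epsilon\sim\nu$ with uniform signs $\epsilon'$ by drawing their numbers of minus signs independently and placing them along one uniformly random ordering. The expected number of disagreements is at most $\sqrt n$. With $\xi_i=Z_i-\theta$,

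$$H(\epsilon)=\sum_{j<i}\epsilon_i\epsilon_j\xi_i^T\xi_j+\sum_i\epsilon_i\Big(\sum_{j\ne i}\epsilon_j\Big)\theta^T\xi_i+\frac{\theta^T\theta}2\Big\{\Big(\sum_i\epsilon_i\Big)^2-n\Big\}.$$

Under either sign law, the second term has second moment at most $n^2\theta^T\Sigma\theta\le n^2\theta^T\theta\sqrt{\operatorname{tr}\Sigma^2}=o(s_n^2)$. The third has mean modulus at most $n\theta^T\theta=o(s_n)$. The $\xi_i^T\xi_j$, $j<i$, are uncorrelated, so the first terms for $\epsilon$ and $\epsilon'$ differ by at most $4n^{3/2}\operatorname{tr}\Sigma^2=o(s_n^2)$ in mean square.

Assumption 3 therefore holds for $\nu$ too, and $\hat p=1-\Phi(H_1/s_n)+o_P(1)$. The result follows from assumption 2, the uniform convergence of distribution functions to $\Phi$, and $\mathrm EH_1=\binom n2\theta^T\theta$. $\square$

**Proof of Theorem 6(a).** Let the $X_i$ be fair signs and let $Y_j=0$. Write $x=(X_1,\dots,X_n)$, $S=\sum_ix_i$ and $Q=(S^2-n)/\sqrt{2n(n-1)}$. Then $\mathrm EQ^2=1$ and $Q\ge-1$.

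Let $\phi$ be the indicator of an event determined by $|S|$. Its component of degree two is $\mathrm E(\phi Q)\,Q$. By Lemma 1,

$$\mathrm E_\nu\phi(x\epsilon)=\mathrm E\phi-\frac{\mathrm E(\phi Q)}{2n-1}Q(x)+r_\phi(x),\qquad\mathrm Er_\phi^2\le\lambda_4^2=O(n^{-4}). \tag{10}$$

In particular, $|r_\phi|\le1/n$ outside an event of probability $O(n^{-2})$.

Let $N$ be standard normal. Choose $0<a<b$ with $\Pr(a\le|N|\le b)=\alpha$ and

$$\beta=2^{-1/2}\,\mathrm E\big[(N^2-1)\mathbf 1\{a\le|N|\le b\}\big]=\sqrt2\,\{a\Phi'(a)-b\Phi'(b)\}>0.$$

This is possible by taking $b$ large. Put $A=\{a\le|S|/\sqrt n\le b\}$. By the moderate deviation theorem for the binomial law, there is $t_n$ with $t_n^2\sim2n\log n$ such that $E=\{|S|\ge t_n\}$ has probability $(\beta/2+o(1))\log n/n$. Let $g_n$ equal $2$ on $A$, $1$ on $E$ and $0$ elsewhere, and set $\alpha_n=\Pr(A)+2/n$.

For both $\phi=\mathbf 1_A$ and $\phi=\mathbf 1_{A\cup E}$ we have $\mathrm E(\phi Q)\to\beta$, and $\mathrm E(\phi Q)\le1$. Discard the two exceptional events. On $A$, (10) gives $\hat p\le\Pr(A)+1/(2n-1)+1/n\le\alpha_n$. On $E$ we have $Q\ge(\sqrt2+o(1))\log n$, so

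$$\hat p\le\Pr(A)+\Big(\frac\beta2-\frac\beta{\sqrt2}+o(1)\Big)\frac{\log n}n\le\alpha_n.$$

The size is at least $\Pr(A)+\Pr(E)-O(n^{-2})=\alpha_n+(\beta/2+o(1))\log n/n$. $\square$

**Proof of Theorem 6(b).** Let $W_i=(\delta_i,N_i,R_i)\in\mathbb R\times\mathbb R\times\mathbb R^n$, with all components independent and distributed as follows.

- $\delta_i$ is a fair sign for $i\le n$, and $\delta_i=0$ for $i>n$.
- $N_i$ is standard normal.
- $R_i$ is zero with probability $1-1/(2n)$, and is otherwise a uniformly chosen standard basis vector.

Each sample is iid, and (4) holds. Write $nD(w)=(s,t,r)$. Let $g_n=ys-y/2$ if $r$ is a basis vector multiplied by $y\in\{\pm1\}$, and let $g_n=t$ otherwise.

Let $B_j$ denote a sum of $j$ independent fair signs. Choose integers $k\equiv n\pmod2$ with $k/\sqrt n\to\Phi^{-1}(1-\alpha)$, and put

$$a_1=\Pr(B_{n-1}\ge k+1),\qquad a_2=\Pr(B_n>k)+\tfrac12\Pr(B_n=k).$$

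Then

$$a_2-a_1=\tfrac14\{\Pr(B_{n-1}=k-1)-\Pr(B_{n-1}=k+1)\}=O(1/n).$$

Set $\alpha_n=\max(a_1,a_2)+n^{-2/3}$, which tends to $\alpha$.

Condition on the $R_i$. The event that two of them equal the same basis vector has probability at most $1/(2n)$, and we discard it. If the number of nonzero $R_i$ is not one, then $g_n=t$ for every labelling. The p-value is then uniform on $\{1/M,\dots,1\}$, and the rejection probability is at least $\alpha_n-1/M$.

With probability tending to $e^{-1}$, exactly one $R_J$ is nonzero, and $J$ is uniform. In that case $y=w_J$ and $ys=\sum_{i\le n}\delta_iv_i$, where $v_i=w_Jw_i$. Let $I=\{1,\dots,n\}\setminus\{J\}$. By Lemma 1, every nonempty product of distinct $v_i$, $i\in I$, has mean at most $1/(2n-1)$ in modulus. Parseval's identity and Chebyshev's inequality then show that, for any $\phi:\{\pm1\}^I\to[0,1]$,

$$\Pr\big\{\mathrm E_w\phi((\delta_iv_i)_{i\in I})>\mathrm E\phi+n^{-2/3}\big\}\le n^{-2/3}. \tag{11}$$

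*Case $J\le n$.* Here $g_n=\delta_J+\sum_{i\in I}\delta_iv_i-y/2$, and the observed $y$ is $1$. Suppose $\sum_{i\in I}\delta_i\ge k+1$, which has probability $a_1$. By parity, any labelling whose statistic is at least the observed one has $\sum_{i\in I}\delta_iv_i\ge k+1$. By (11), the rejection probability is at least $a_1-n^{-2/3}$.

*Case $J>n$.* The observed $y$ is $-1$. Suppose $-\sum_{i\le n}\delta_i\ge k$, which has probability $a_2+\frac12\Pr(B_n=k)$. Any labelling whose statistic is at least the observed one has either $ys>k$, or $ys=k$ and $y=-1$. The map $w\mapsto-w$ preserves $ys$ and reverses $y$. Hence

$$\hat p\le\Pr\nolimits_w(ys>k)+\tfrac12\Pr\nolimits_w(ys=k).$$

By (11), the rejection probability is at least $a_2+\frac12\Pr(B_n=k)-n^{-2/3}$.

Combining the cases gives

$$\Pr(\hat p\le\alpha_n)\ge\alpha_n+\frac{e^{-1}+o(1)}4\Pr(B_n=k)-O(n^{-2/3}).$$

By the local limit theorem, $\sqrt n\Pr(B_n=k)$ has a positive limit. $\square$
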